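# A DIRECT PROOF OF THE DISCOUNTED REGENERATIVE STOPPING THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Buckman and Miller reduce a discounted regenerative stopping problem to an ordinary stopping problem in which the cost of continuing is lowered until the optimal cost is zero. We prove their theorem, in their setting of bounded costs and countably many successors to each state, by regrouping the costs of an arbitrary policy. The proof uses no optimality equation, fixed point theorem, or renewal equation, and it covers all initial states and all randomized history-dependent policies at once. If stopping at the restart state is free, the optimal stopping rule must be assumed to continue there. An example shows that the theorem is false without this proviso.

## 1. INTRODUCTION

A manager who reads a series of cost reports must decide when they are bad enough to justify an investigation. Kaplan [9] formulated this as a dynamic program. Because an investigation restores the system to its original condition, it is a regenerative stopping problem, as are many problems of replacement and inventory. Brender [5] and Breiman [4] showed that under the average cost criterion such a problem can be reduced to one that ends at the first stop, and Miller [12] developed the method further. The discounted version was stated by Bell [2]. Buckman and Miller [6, Theorem 2] prove it and base their algorithm for Kaplan's model on it.

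Two kinds of argument are usual for results of this type. The first works with optimality equations. It is used in [6], and in the restart problem of Katehakis and Veinott [11], where stopping is free. Katehakis, Ross, and Zhao [10, Appendix A.2] have a recent short verification for that problem. The second writes the cost of a repeated stopping rule as a ratio and minimizes the ratio by a parametric method. See Dinkelbach [7], Aven and Bergman [1], and Ferguson [8, Chapter 6]. Sonin [13] relates the ratio and restart formulations in an abstract setting.

We obtain the theorem from one accounting identity and the definition of an infimum. The closest earlier idea is Weber's proof [14] of the Gittins index theorem, in which a charge per period turns play into a succession of games that are at best fair. We borrow that idea. Bergman [3] likewise treats nonstationary replacement policies cycle by cycle, under the average cost criterion. Our contribution is to observe that this device alone gives the whole theorem of [6].

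## 2. THE INVESTIGATION MODEL

In Kaplan's model the state $x\in[0,1]$ is the probability that a production system is in control. Reported costs have probability mass function $f_1$ and finite mean $m_1$ when it is in control, and $f_2$ and $m_2$ when it is not. A system in control remains so for another period with probability $p$. A system out of control stays there until corrected.

Operating for one period has expected cost $xm_1+(1-x)m_2$, and after a report $y$ the new state is

$$\frac{p\,x f_1(y)}{x f_1(y)+(1-x)f_2(y)}.$$

An investigation costs $K>0$ and resets the state to $1$ without using any time. In the generalized model of [6, Section 5] there are $n$ such systems, and one investigation resets all of them. Both models are special cases of the problem described next.

## 3. STOPPING PROBLEMS WITH AND WITHOUT REGENERATION

We keep the setting and notation of [6]. There is a set of states $X$, a restart state $x^o$, and a discount factor $0<\alpha<1$. Periods are numbered from zero. Two decisions are available in state $x$.

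- *Continue.* This costs $C(x,1)$ and uses one period. The next state is $z$ with probability $p_{xz}$, where $z$ ranges over a countable set depending on $x$.
- *Stop.* This costs $C(x,2)$ and uses no time.

Both costs are bounded in absolute value by a constant $M$. A *policy* chooses each decision, possibly at random, on the basis of the whole history of states and decisions. A *decision rule* assigns one fixed decision to each state. It is *optimal* if it has the least cost among all policies from every initial state.

The **$\lambda$-stopping problem** ends at the first stop, and $\lambda$ is refunded with each decision to continue. If a policy $\pi$ starts at $x$ and stops in period $T$, its expected cost is

$$G_\pi(x,\lambda)=E\Big[\sum_{t<T}\alpha^t\big(C(x_t,1)-\lambda\big)+\alpha^T C(x_T,2)\Big],$$

where the last term is zero if $T=\infty$. Put $G(x,\lambda)=\inf_\pi G_\pi(x,\lambda)$ and $V(\lambda)=G(x^o,\lambda)$.

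In the **regenerative problem** there is no refund, and each stop sends the system immediately to $x^o$, where the next decision is made. So that every period is reached, a policy must with probability one stop only finitely often in each period. For a decision rule this means that it continues at $x^o$. When $C(x^o,2)>0$, the requirement excludes only behavior of infinite cost. Let $F_\pi(x)$ be the expected discounted cost of $\pi$ from $x$, and let $F(x)=\inf_\pi F_\pi(x)$.

We will assume that $V(\lambda^*)=0$ for some $\lambda^*$. Since stopping at once is allowed, this implies $C(x^o,2)\ge0$. Every stop after the first in a period is made at $x^o$, so each period contains at most two negative costs. Even with a refund of $\lambda^*$ per period, the negative discounted costs therefore total at most $(2M+|\lambda^*|)/(1-\alpha)$ in absolute value. By Tonelli's theorem, expected costs exist in $(-\infty,\infty]$ and may be computed by grouping the terms in any way.

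## 4. A DIRECT PROOF

The following is Theorem 2 of [6], with the degenerate case $C(x^o,2)=0$ made explicit. That case does not arise in the investigation models, where $C(x^o,2)=K>0$.

**Theorem.** *Let $V(\lambda^*)=0$, and let $d$ be an optimal decision rule for the $\lambda^*$-stopping problem. If $C(x^o,2)=0$, assume that $d$ continues at $x^o$. Then $d$ is optimal for the regenerative problem, and*

$$F(x)=G(x,\lambda^*)+\frac{\lambda^*}{1-\alpha}\qquad\text{for all }x\in X. \tag{1}$$

*In particular, $\lambda^*=(1-\alpha)F(x^o)$.*

**Proof.** If $d$ stopped at $x^o$, then $C(x^o,2)=V(\lambda^*)=0$, contrary to the proviso. Thus $d$ is a policy for the regenerative problem.

Run any policy $\pi$ in the regenerative problem from $x$, and refund $\lambda^*$ whenever it continues. It continues exactly once in each period, so the discounted refunds total $\lambda^*/(1-\alpha)$.

Cut the run after every stop. The first piece is a play of the $\lambda^*$-stopping problem from $x$ under $\pi$. Each later piece follows one of the countably many finite histories $h$ that end with a stop. Let $P(h)$ be the probability that the run begins with $h$, and let $t(h)$ be the period in which $h$ ends. Given $h$, the next piece is a play of the $\lambda^*$-stopping problem from $x^o$, under the policy $\pi_h$ that does whatever $\pi$ does after $h$. Adding the expected costs of the pieces gives

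$$F_\pi(x)-\frac{\lambda^*}{1-\alpha}\;=\;G_\pi(x,\lambda^*)+\sum_h P(h)\,\alpha^{t(h)}\,G_{\pi_h}(x^o,\lambda^*). \tag{2}$$

By the definitions of $G$ and $V$,

$$G_\pi(x,\lambda^*)\ge G(x,\lambda^*)\qquad\text{and}\qquad G_{\pi_h}(x^o,\lambda^*)\ge V(\lambda^*)=0.$$

When $\pi=d$, every $\pi_h$ is $d$ and all these inequalities are equalities. Hence $d$ minimizes (2), and the minimum is $G(x,\lambda^*)$. Q.E.D.

The theorem, like that of [6], starts from an optimal stopping rule. The next proposition shows that (1) does not depend on an existence theorem for such rules, and it also gives the converse.

**Proposition.** *If $V(\lambda^*)=0$ and $C(x^o,2)>0$, then (1) holds, and the regenerative and $\lambda^*$-stopping problems have the same optimal decision rules.*

**Proof.** The inequality $\ge$ in (1) follows from (2), without reference to $d$. For the reverse inequality, take $0<\varepsilon<C(x^o,2)$ and a policy $\sigma$ with $G_\sigma(x^o,\lambda^*)\le\varepsilon$. Stopping at once costs more than $\varepsilon$, so we may condition on the first decision of $\sigma$ being to continue and keep this bound.

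Let $\pi$ follow an $\varepsilon$-optimal policy for the $\lambda^*$-stopping problem from $x$ until the first stop, and start $\sigma$ afresh after every stop. It stops at most once per period, so $\sum_hP(h)\alpha^{t(h)}\le1/(1-\alpha)$. The right side of (2) is then at most $G(x,\lambda^*)+\varepsilon+\varepsilon/(1-\alpha)$. Letting $\varepsilon\to0$ proves (1).

If a rule $d$ is optimal for the regenerative problem, (2) and (1) give

$$G_d(x,\lambda^*)\le F(x)-\frac{\lambda^*}{1-\alpha}=G(x,\lambda^*),$$

so it is optimal for the $\lambda^*$-stopping problem. The other implication is the Theorem. Q.E.D.

**Example.** The proviso in the Theorem, which is not stated in [6], cannot be removed. Let $x^o$ be the only state, with $C(x^o,1)=1$ and $C(x^o,2)=0$. Then $(1-\alpha)F(x^o)=1$, while

$$V(\lambda)=\min\Big\{0,\ \frac{1-\lambda}{1-\alpha}\Big\}$$

vanishes for every $\lambda\le1$. For $\lambda<1$ the only optimal rule stops at $x^o$, and repeating it would never get past period zero. The proviso selects the correct root, $\lambda^*=1$.

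**Comment.** The saving over the earlier arguments lies in what must be established beforehand. The calculation in [6] is short, but it rests on the optimality equations of both problems, on the uniqueness of the solution of

$$F(x)=\min\Big\{C(x,1)+\alpha\sum_z p_{xz}F(z),\ \ C(x,2)+F(x^o)\Big\}, \tag{3}$$

and on the correspondence between optimal rules and minimizing decisions. The second branch of (3) is undiscounted, so the usual contraction argument does not apply to it as written. In the Example, every number up to $1/(1-\alpha)$ solves (3). The same failure of uniqueness is noted in [10, Remark 2]. The verification there starts from the fixed point of a contractive form of the equation and telescopes it up to a hitting time.

The ratio argument needs a renewal equation, and it compares only policies that start at $x^o$ and repeat one stopping rule. A further argument is required for other initial states and for policies that change from cycle to cycle. Identity (2) holds for all of these from the outset, and it requires only conditioning on countably many events and regrouping a sum.
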